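\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avP}{\overline{\mathbb{P}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Capacity of a Fast Mobile Relay for Planar Multi-Agent Systems with Poisson Intermittent Communication and Brownian Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many dead-reckoning \textit{explorers} one mobile \textit{relay agent} can stabilize by bringing them state information. The explorers are identical linear systems that move in the plane under a fixed observer-based controller. Their position errors grow as independent Brownian motions of intensity $\sigma^2$, and an explorer within distance $R$ of the relay agent is serviced at Poisson rate $\mu$. Explorers can drift out of range and must then be searched for. We prove that the largest number of explorers whose time-averaged error moments can be kept finite is
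$\exp\big((1+o(1))\mu R^2/(8\sigma^2)\big)$
when $\mu\to\infty$ and the speed $v$ of the relay agent satisfies $v/(\mu R)\to\infty$. An explicit randomized feedback controller attains this exponent. The upper bound holds for every adaptive strategy at every speed, and it is a strong converse: however many explorers are deployed, the expected fraction of time during which more than this number lie in a given bounded region tends to zero. We also show that a relay agent that follows a preplanned path, or that is confined to a bounded region by a temporal logic specification, cannot stabilize even one explorer in this model.
\end{abstract}

\section{Introduction}

Agents without absolute position sensors accumulate error until they receive a correction. Event-triggered control prescribes when corrections should be sent \cite{Tabuada}, and data-rate theorems determine how much information they must carry \cite{NairEvans,Tatikonda}. In both theories the channel is available no matter how large the error has become. This fails when corrections are delivered by a vehicle with a short-range radio, because an agent with a large error is not where the vehicle expects it to be.

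The \textit{relay-explorer} scheme of \cite{Zegers,Xu2019,Xu2021} avoids this difficulty by never letting an explorer get lost. For bounded disturbances, Xu, Zegers, Wu, Phillips, Dixon and Topcu \cite{Xu2021} derive \textit{maximum dwell-time conditions} that keep each error below the communication radius. They express these conditions in \textit{metric temporal logic} (MTL) and plan the relay agent's motion by mixed-integer programming. Their guarantee assumes that every program is feasible. It does not say how many explorers one relay agent can support, or what can be done once an explorer has left the communication range.

Neighboring literatures treat parts of this question. Sensor scheduling \cite{LeNy,Pinto} shares a sensor among many plants, but a plant can be observed whatever its error is. Search theory \cite{Stone} allocates effort in order to detect a target. Francos and Bruckstein \cite{Francos} bound the speed needed to confine evaders of bounded speed, and search-and-track algorithms such as \cite{Sung} handle many targets with a limited field of view. Diffusion with a position-dependent resetting rate is studied in \cite{EvansMajumdar,Pinsky}, and Pinsky \cite{Pinsky} shows that inverse-square rates are critical for a search problem on the line. To our knowledge, no earlier work gives matching necessary and sufficient conditions on the number of agents that a mobile relay can stabilize.

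We give such conditions for a stochastic version of the scheme in \cite{Xu2021}. We keep its observer, its explorer controller and its goal region. We replace the bounded disturbance by planar Brownian drift, let the communication channel turn on at Poisson times, and model the relay agent as a point of bounded speed. Write $\kappa=\pi R^2\mu$ for the rate at which the relay agent inspects area. The contributions are as follows.
(a) No strategy keeps more than $c'\exp\big((1+\eps)\kappa/(8\pi\sigma^2)\big)$ explorers in a bounded region for a positive fraction of the time (Theorem~\ref{thm:converse}).
(b) A relay agent of speed $v$ can stabilize $c\exp\big((1-\eps)\kappa_v/(8\pi\sigma^2)\big)$ explorers, where $\kappa_v=\kappa/(1+2R\mu/v)$ (Theorem~\ref{thm:ach}). Here $\eps>0$ is arbitrary and $c,c'$ do not depend on $\mu$ or $v$, so the exponents agree for a fast relay agent (Theorem~\ref{thm:cap}).
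(c) Both feedback and an unbounded operating region are necessary (Theorem~\ref{thm:mtl}).

The following heuristic explains the constant $8\pi$. Let $\sigma=1$, and suppose that the relay agent produces the service rate $b^2/(2\norm{y}^2)$ on an annulus around the goal whose radii have ratio $\Lambda$. This costs $\kappa=\pi b^2\ln\Lambda$. A serviced explorer steers back to the goal. It makes about $\Lambda^2$ attempts to cross the annulus per diffusion time of the outer radius, and each attempt succeeds with probability about $\Lambda^{-b}$. The annulus therefore holds about $Q=\Lambda^{b-2}$ explorers, and $\kappa/\ln Q=\pi b^2/(b-2)$ has the minimum $8\pi$ at $b=4$. The main difficulty is to show that a time-varying strategy that reacts to every observation cannot do better.

The proofs use several standard tools. The converse combines the entropy variational inequality \cite{DupuisEllis} with size-biasing and a truncated second moment, in the spirit of \cite{LPP,Berestycki}. The controller adapts the zooming idea of quantized control \cite{Brockett}.

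\section{Problem Formulation}

\subsection{Agent Dynamics}
There are $Q$ explorers, indexed by $i\in\{1,\dots,Q\}$, and a relay agent with position $y_0(t)\in\mathbb{R}^2$. Explorer $i$ has a desired position $q_i\in\mathbb{R}^2$ with $\norm{q_i}\le R_g$. The consensus objective of \cite{Xu2021} is the case $q_i=0$. The tracking error $x_i\in\mathbb{R}^n$ and the position $y_i\in\mathbb{R}^2$ of explorer $i$ satisfy
\begin{equation}
dx_i=(Ax_i+Bu_i)\,dt+D\,dW_i,\qquad y_i=q_i+Cx_i,
\end{equation}
where the $W_i$ are independent standard planar Brownian motions and the initial states are known. We assume that $(A,B)$ is stabilizable and that
\begin{equation}\label{eq:drift}
AD=0,\qquad CD=\sigma I_2,\qquad \sigma>0 .
\end{equation}
Thus the noise displaces the explorer without otherwise exciting its dynamics. This holds for single integrators, and for double integrators with slip noise in the position equation.

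\subsection{Communication}
The channel of explorer $i$ is on at the points of a Poisson process of rate $\mu>0$. These processes are independent of each other and of the noise. At such a point, explorer $i$ is \textit{serviced} if it is within distance $R>0$ of the relay agent or inside the goal region $\{\norm{y}\le R_f\}$, where $R_f\ge0$. An explorer at $y$ is therefore serviced at the rate
\[
V_t(y)\triangleq\mu\,\1\{\norm{y-y_0(t)}\le R\ \text{or}\ \norm{y}\le R_f\}.
\]
A service reveals $x_i$ to explorer $i$ and to the relay agent. Channel times that produce no service are not observed. The \textit{age} $a_i(t)$ is the time since the last service, with $a_i(0)=0$.

Let $\F_t$ be generated by an independent random seed and by the service times and revealed states of all explorers up to time $t$. Let $\G_t$ also contain all noise and channel histories up to $t$. A \textit{strategy} is a continuous $\F_t$-adapted path $y_0$. It has \textit{speed} $v$ if it is $v$-Lipschitz.

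\subsection{State Observer and Controller}
As in \cite{Xu2021}, the explorers make no maneuvers to obtain information. They use
\[
u_i=-K_c\hat x_i,\qquad \dot{\hat x}_i=A_c\hat x_i\ \text{ between services},\qquad \hat x_i=x_i\ \text{ at services and at }t=0,
\]
where $K_c$ is any fixed gain for which $A_c\triangleq A-BK_c$ is Hurwitz. Put $\hat y_i\triangleq q_i+C\hat x_i$ and $e_i\triangleq y_i-\hat y_i$.

In all lemmas, proofs and the algorithm, we choose the unit of length so that $\sigma=1$. Then \eqref{eq:drift} gives
\[
e_i(t)=W_i(t)-W_i(t-a_i(t)),\qquad x_i=\hat x_i+De_i .
\]
The process $M_i\triangleq W_i-e_i$ is constant between services, and $d\hat x_i=A_c\hat x_i\,dt+D\,dM_i$. Integration by parts yields a constant $c_0$ such that, for $s\le t$,
\begin{equation}\label{eq:obs}
\norm{\hat x_i(t)}\le c_0e^{-(t-s)/c_0}\norm{\hat x_i(s)}+c_0\sup_{s\le w\le t}\norm{M_i(w)-M_i(s)} .
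\end{equation}
The supremum is at most $\norm{e_i(s)}+\sup_{s\le w\le t}\norm{W_i(w)-W_i(s)}$.

\subsection{Problem Statement}
\begin{definition}
For $p\ge1$, a strategy is \textit{$p$-stabilizing} if
$\limsup_{T\to\infty}\frac1T\int_0^T\E\norm{x_i(t)}^p\,dt<\infty$ for every $i$. The \textit{capacity} $Q_p^*(\mu,v)$ is the largest $Q$ for which a $p$-stabilizing strategy of speed $v$ exists for all initial conditions and all admissible $q_i$.
\end{definition}

\begin{problem}
For a fixed explorer model and fixed $R,R_f,R_g$, determine the growth of $Q_p^*(\mu,v)$, and synthesize a strategy that attains it.
\end{problem}

For a family of events $\mathcal{E}_t$, write $\avP(\mathcal{E}_t)\triangleq\limsup_{T\to\infty}\frac1T\int_0^T\PP(\mathcal{E}_t)\,dt$. We also put
\[
\kappa\triangleq\pi R^2\mu,\qquad \kappa_v\triangleq\frac{\kappa}{1+2R\mu/v}.
\]

\section{Stability and Consensus Analysis}\label{sec:converse}

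In this section we prove a limit that applies to every strategy, regardless of its speed.

\begin{theorem}\label{thm:converse}
For every $\eps>0$ there is a constant $c'$, depending only on $\eps$, the explorer model and $R,R_f,R_g$, with the following property. Let
$Q_1=\big\lceil c'\exp\big((1+\eps)\kappa/(8\pi\sigma^2)\big)\big\rceil$.
Then, for every $\mu$, every $Q$, every strategy and every $r<\infty$,
\[
\avP\big(\norm{y_i(t)}\le r\text{ for at least }Q_1\text{ explorers}\big)=0 .
\]
\end{theorem}

We first describe what the relay agent knows. Let $\nu_{i,t}$ be the law of $e_i(t)$ given $\F_t$, and let
\[
\lambda_i(t)\triangleq\int V_t(\hat y_i(t)+z)\,\nu_{i,t}(dz)\le\mu
\]
be the $\F_t$-intensity of services of explorer $i$. The relay path and the estimates are functions of the observed record. The likelihood of that record therefore factors over explorers and over intervals between services. If explorer $i$ is not serviced in $(s,t]$, Bayes' rule gives, for bounded $f$,
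\begin{equation}\label{eq:bayes}
e^{-\int_s^t\lambda_i}\int f\,d\nu_{i,t}
=\mathbf{E}\Big[f(X_{t-s})\exp\Big(-\int_0^{t-s}V_{s+u}\big(\hat y_i(s+u)+X_u\big)du\Big)\Big].
\end{equation}
Here $X$ is an auxiliary Brownian motion with initial law $\nu_{i,s}$, and the realized $V$ and $\hat y_i$ are held fixed. Moreover,
\begin{equation}\label{eq:mart}
\1\{i\text{ is not serviced in }(s,t]\}\,e^{\int_s^t\lambda_i},\qquad t\ge s,
\end{equation}
is an $\F_t$-martingale that starts at $1$ and is bounded on bounded intervals. This is the usual exponential martingale of a point process \cite{Bremaud}. Such martingales for different explorers have finite variation and no common jumps, so they are orthogonal.

Given $K\ge1$, call a pair $(i,s)$ with age $a=a_i(s)>0$ \textit{regular} if
\begin{equation}\label{eq:reg}
\norm{\hat x_i(s)}^2\le K,\qquad \nu_{i,s}\{\norm z^2\le Ka\}\ge\tfrac12,\qquad \nu_{i,s}\text{ has a density bounded by }K/a .
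\end{equation}
Most pairs are regular under any strategy.

\begin{lemma}\label{lem:reg}
There is a constant $c_1$, depending only on the explorer model, with the following property. Condition on $\F_{t_0}$, and suppose that $a_i(t_0)\le\alpha_0$ and $\norm{\hat x_i(t_0)}\le\alpha_0$. Then
\begin{equation}\label{eq:energy}
\E\int_{t_0}^{t_0+T}\norm{\hat x_i(s)}^2ds\le c_1T+O(1),
\end{equation}
and the expected time in $[t_0,t_0+T]$ at which $(i,s)$ is not regular is at most $c_1T/K+O(1)$. The $O(1)$ terms may depend on $\alpha_0$ and $\mu$, but not on $t_0$, $T$ or the history.
\end{lemma}

\begin{proof}
Cut the window at the services of explorer $i$, and let $\omega_j$ be the supremum of $\norm{e_i}$ on the $j$th piece. By \eqref{eq:bayes}, $\E\norm{e_i(t_0)}^2\le2\alpha_0e^{\mu\alpha_0}$. The pieces begin and end at $\G_t$-stopping times. Doob's inequality and optional stopping therefore give
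\begin{equation}\label{eq:doob}
\E\sum\nolimits_j\omega_j^2\le8T+O(1).
\end{equation}

Divide the window into blocks of a fixed length $t_1$ with $c_0e^{-t_1/c_0}\le\frac12$. On a block, the supremum in \eqref{eq:obs} is at most the size of the first jump of $M_i$ in the block plus the oscillation of $W_i$ on the block. Each jump is bounded by its own $\omega_j$. Iterating \eqref{eq:obs} over the blocks and using \eqref{eq:doob} proves \eqref{eq:energy}. Markov's inequality then handles the first condition in \eqref{eq:reg}.

On the $j$th piece, $\norm{e_i}^2>Ka_i$ can hold for a time of at most $\omega_j^2/K$. By \eqref{eq:doob} and Markov's inequality, the second condition fails for an expected time of at most $16T/K+O(1)$.

For the third condition, put $w=s-a_i(s)/2$, so that $s=w+a_i(w)$. We have $w\ge t_0$ once $s\ge t_0+\alpha_0$. By \eqref{eq:bayes}, the density of $\nu_{i,s}$ is at most $e^{\int_w^s\lambda_i}/(\pi a_i(s))$. If the condition fails, the martingale \eqref{eq:mart} started at $w$ therefore exceeds $K$. For each $w$, this has probability at most $1/K$. The map $s\mapsto w$ is injective with $ds=2\,dw$, so the expected failure time is at most $2T/K+\alpha_0$.
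\end{proof}

Next we bound how quickly a regular explorer can be found. Let $\HH$ be the Hilbert space of radial functions on $\mathbb{R}^2$ with norm
\[
\norm f_{\HH}^2\triangleq\int_0^\infty\big(f(r)^2+r^2f'(r)^2\big)\frac{dr}{r}.
\]
This is the $H^1(\mathbb{R})$ norm in the variable $\ln r$, so $\sup|f|\le\norm f_{\HH}$. Put $\bar a_i(s)\triangleq\max\{a_i(s),1\}$.

\begin{lemma}\label{lem:hazard}
Fix $\eta>0$ and $K\ge1$, and let $G\triangleq(1+\eta)/(8\pi)$. There are constants $\beta\in(0,1)$ and $J,c_2>0$, and radial functions $g_u\ge0$ for $u>0$, all independent of $\mu$, such that
\begin{equation}\label{eq:g}
\sup_z\int_0^\infty g_u(z)\,du\le G,\qquad \norm{g_u}_{\HH}\le J/u,
\end{equation}
and the following holds. If $(i,s)$ is regular and explorer $i$ is not serviced in $(s,t]$, then
\begin{equation}\label{eq:hazard}
\int_s^t\lambda_i\le c_2+\eta\kappa+\beta\ln\Big(1+\frac{t-s}{\bar a_i(s)}\Big)+H_i^s(t),
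\end{equation}
where
\[
H_i^s(t)\triangleq\mu\int_s^t\1\{w-s\ge\bar a_i(s)\}\int_{\norm{y-y_0(w)}\le R}g_{w-s}(y)\,dy\,dw .
\]
\end{lemma}

\begin{proof}
Choose $b\in(1,4)$ and $\gamma>0$ with $(1+\gamma)^b/(2\pi b)<G$, and put $\beta=b/4$. With $b!=\int_0^\infty w^be^{-w}dw$, define the probability densities
\[
\rho_u(z)\triangleq\frac{\norm z^{2b}e^{-\norm z^2/(2u)}}{\pi\,b!\,(2u)^{b+1}} .
\]
They are the marginals of the rotation-invariant diffusion
\begin{equation}\label{eq:bessel}
dX=bX\norm X^{-2}du+dW,
\end{equation}
whose modulus is a Bessel process of dimension $2b+2$ started at zero. Direct computation gives, for $z\ne0$,
\begin{equation}\label{eq:rho}
\int_0^\infty\rho_u(z)\,du=\frac1{2\pi b},\qquad
\int\frac{\rho_u(y)}{\norm y^2}\,dy=\frac1{2bu},\qquad
\rho_u\le\frac1{2\pi u}.
\end{equation}
By scaling, $\sup\norm{\nabla\rho_u}$ is a constant times $u^{-3/2}$, and $\norm{\rho_u}_{\HH}$ is a constant times $1/u$. For $\Lambda>1$, set
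\[
g_u\triangleq(1+\gamma)^{b+1}\rho_{(1+\gamma)u}+\frac1{\ln\Lambda}\int_\gamma^\infty\rho_{(1+w)u}\frac{dw}{w}.
\]
Then $\int_0^\infty g_u\,du\le\big[(1+\gamma)^b+\ln(1+1/\gamma)/\ln\Lambda\big]/(2\pi b)$, so \eqref{eq:g} holds for large $\Lambda$.

Write $a=a_i(s)$ and $\bar a=\bar a_i(s)$. Let $\xi$ have density $1/(\xi\ln\Lambda)$ on $[\Lambda\bar a,\Lambda^2\bar a]$. Treating the cases $\xi\le\gamma u$ and $\xi>\gamma u$ separately shows that
\begin{equation}\label{eq:mix}
\E_\xi\,\rho_{u+\xi}\le g_u ,
\end{equation}
whatever the value of $\bar a$.

Let $\Phi$ be the integral in the exponent on the right of \eqref{eq:bayes}, and let $\mathbf P$ be the law of the auxiliary Brownian motion on $[0,t-s]$. Taking $f=1$ and applying Jensen's inequality gives, for any path law $\mathbf Q$,
\begin{equation}\label{eq:gibbs}
\int_s^t\lambda_i=-\ln\mathbf{E}\,e^{-\Phi}\le\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)+\mathbf E_{\mathbf Q}\Phi ,
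\end{equation}
where $\mathrm{KL}$ denotes relative entropy. Let $u_0=\delta\bar a$ with $\delta\in(0,1)$. For each $\xi$ we construct $\mathbf Q$ as follows. Draw $X_0$ from $\nu_{i,s}$ conditioned on $\norm z^2\le Ka$. Draw $X_{u_0}$ independently from $\rho_{u_0+\xi}$, and join the two points by a Brownian bridge. Continue by \eqref{eq:bessel}, so that $X_u$ has density $\rho_{u+\xi}$ for $u\ge u_0$. Finally, restrict to $[0,t-s]$, which cannot increase relative entropy.

By \eqref{eq:reg} and \eqref{eq:rho}, the relative entropy on $[0,u_0]$ is at most
\[
\ln2+\frac{\mathbf E_{\mathbf Q}\norm{X_{u_0}-X_0}^2}{2u_0}\le\ln2+\frac{K+20\Lambda^2}{\delta}\triangleq c_2 .
\]
By Girsanov's theorem and \eqref{eq:rho}, it then grows at the rate $\frac{b^2}{2}\mathbf E_{\mathbf Q}\norm{X_u}^{-2}=\beta/(u+\xi)$. The total is at most $c_2+\beta\ln(1+(t-s)/\bar a)$.

It remains to bound $\mathbf E_{\mathbf Q}\Phi$. Note that $\int V_t\le\bar\kappa\triangleq\kappa(1+R_f^2/R^2)$. We consider three ranges of $u$.
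\begin{itemize}
\item Let $u\le u_0$. If $a\le1$, the contribution is at most $\mu\delta=\kappa\delta/(\pi R^2)$. If $a>1$, both endpoints of the bridge have density at most $2K/a$. One of them has weight at least $\frac12$ in $X_u$, so $X_u$ has density at most $8K/a$. The contribution is then at most $8K\delta\bar\kappa$.
\item Let $u_0\le u\le\bar a$. By \eqref{eq:rho}, the contribution is at most $\bar\kappa/\Lambda$.
\item Let $u\ge\bar a$. By \eqref{eq:reg}, $\norm{\hat y_i(s+u)}$ is bounded in terms of $K$, $R_g$ and the model. Hence $\rho_{u+\xi}(y-\hat y_i)\le\rho_{u+\xi}(y)+c(u+\xi)^{-3/2}$. Since $\rho_{u+\xi}(0)=0$, on the goal region we also have $\rho_{u+\xi}(y-\hat y_i)\le c(u+\xi)^{-3/2}$. Here $c$ does not depend on $\Lambda$, $\delta$ or $\mu$. By \eqref{eq:mix}, the contribution averaged over $\xi$ is at most $H_i^s(t)+2c\bar\kappa/\sqrt\Lambda$.
\end{itemize}
Choose $\Lambda$ large and $\delta$ small, independently of $\mu$, so that the terms other than $H_i^s(t)$ sum to at most $\eta\kappa$. Averaging \eqref{eq:gibbs} over $\xi$ proves \eqref{eq:hazard}.
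\end{proof}

The quantity $H_i^s$ measures the search effort directed at an explorer that has been lost since time $s$. By \eqref{eq:g}, its average over $s$ is at most $\kappa G$. An adaptive relay agent could try to concentrate its effort on those $s$ at which an explorer was in fact lost. The next lemma shows that this does not help when there are many explorers.

Fix $\eta\in(0,\frac18]$ with $8\pi\eta+(1+4\eta)(1+\eta)\le1+\eps$, and fix $K\ge\max\{1,c_1/\eta\}$. With the constants of Lemma~\ref{lem:hazard}, put
\[
\bar H\triangleq(1+4\eta)\kappa G,\qquad \bar Z\triangleq e^{c_2+\eta\kappa+\bar H}\le e^{c_2}e^{(1+\eps)\kappa/(8\pi)} .
\]
Choose $c'$ in Theorem~\ref{thm:converse} so that
\begin{equation}\label{eq:Q1}
\frac{8J^2\bar Z}{(1-\beta)^2Q_1}\le(\eta G)^2 .
\end{equation}
Fix a set $I$ of $Q_1$ explorers and a number $\alpha_0>0$. Let $\Y_t$ be the event that $a_i(t)\le\alpha_0$ and $\norm{\hat x_i(t)}\le\alpha_0$ for all $i\in I$.

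\begin{lemma}\label{lem:loss}
For every $\alpha>0$ there is $T<\infty$ such that, for all $t_0$, on the event $\Y_{t_0}$,
\[
\frac1{Q_1T}\sum_{i\in I}\int_{t_0}^{t_0+T}\PP\big(a_i(s)>\alpha\mid\F_{t_0}\big)\,ds\ge\frac\eta2 .
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t_0}$ and measure time from $t_0$. For a regular pair $(i,s)$, let $\tau_i^s$ be the first time at which $H_i^s$ reaches $\bar H$, and let $Z_i^s$ be the martingale \eqref{eq:mart} stopped at $\tau_i^s$. For other pairs, put $\tau_i^s=\infty$ and $Z_i^s\equiv1$. In both cases, $Z_i^s$ is constant from the first service of explorer $i$ after $s$ onward. By Lemma~\ref{lem:hazard},
\begin{equation}\label{eq:barrier}
0\le Z_i^s(t)\le\bar Z\Big(1+\frac{t-s}{\bar a_i(s)}\Big)^\beta .
\end{equation}

\textit{Step 1: a variance bound.} Define
\[
Y_i^s(t)\triangleq\1\{t-s\ge\bar a_i(s)\}\big(Z_i^s(t)-1\big),\qquad
\Psi_t\triangleq\frac1{Q_1}\sum_{i\in I}\int_0^tY_i^s(t)\,g_{t-s}\,ds\in\HH .
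\]
The indicator is $\F_s$-measurable. Orthogonality thus gives $\E[Y_i^s(t)Y_j^{s'}(t)]=0$ for $i\ne j$.

Now let $i=j$ and $s'<s$. On the event that explorer $i$ is serviced in $(s',s]$, the value of $Y_i^{s'}(t)$ is known at time $s$. This event contributes zero to the covariance. On its complement, $a_i(s')=a_i(s)-(s-s')$. If also $t-s\ge\bar a_i(s)$, then $a_i(s')+t-s'\le2(t-s)$, and \eqref{eq:barrier} gives
\[
|Y_i^{s'}(t)|\le2\bar Z\big((t-s)/a_i(s')\big)^\beta .
\]
This bound is $\F_s$-measurable, and $\E[\,|Z_i^s(t)-1|\mid\F_s]\le2$. Integrating over $s'$, we obtain
\[
\int_0^s\big|\E[Y_i^{s'}(t)Y_i^s(t)]\big|\,ds'\le\frac{4\bar Z(t-s)^\beta}{1-\beta}\,\E\big[\1\{t-s\ge\bar a_i(s)\}\,a_i(s)^{1-\beta}\big].
\]
By \eqref{eq:g}, $|\langle g_{t-s},g_{t-s'}\rangle_{\HH}|\le J^2/(t-s)^2$. Therefore, using \eqref{eq:Q1},
\begin{equation}\label{eq:var}
\int_0^T\E\norm{\Psi_t}_{\HH}^2\,dt
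\le\frac{8J^2\bar Z}{(1-\beta)Q_1^2}\sum_{i\in I}\int_0^T\E\Big[a_i(s)^{1-\beta}\int_{\bar a_i(s)}^\infty u^{\beta-2}du\Big]ds
\le(\eta G)^2T .
\end{equation}

\textit{Step 2: the weight of the stopped martingales.} Since $Z_i^s$ is a nonnegative martingale and $H_i^s$ is adapted and increasing,
\[
\bar H\,\E[Z_i^s(T);\tau_i^s\le T]\le\E[Z_i^s(T)H_i^s(T)]=\E\int_s^TZ_i^s(t)\,dH_i^s(t).
\]
Average over $i\in I$, integrate over $s\in[0,T]$, and exchange the order of integration. By \eqref{eq:g} and \eqref{eq:var}, the right side becomes at most
\[
\E\int_0^T\mu\int_{\norm{y-y_0(t)}\le R}\big(G+\Psi_t(y)\big)\,dy\,dt
\le\kappa\int_0^T\big(G+\E\norm{\Psi_t}_{\HH}\big)dt\le(1+\eta)\kappa GT .
\]
The first inequality uses only $\sup|\Psi_t|$, so it holds however $y_0(t)$ depends on the observations. It follows that
\begin{equation}\label{eq:stopped}
\frac1{Q_1T}\sum_{i\in I}\int_0^T\E[Z_i^s(T);\tau_i^s\le T]\,ds\le\frac{1+\eta}{1+4\eta}\le1-2\eta .
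\end{equation}

\textit{Step 3: the remaining weight.} Let $\mathcal E_i^s$ be the event that $(i,s)$ is regular and $a_i(s)\le\alpha$. Take $T_1\ge\alpha$. For $s\le T-T_1$,
\[
\PP(\mathcal E_i^s)=\E[Z_i^s(s+T_1);\mathcal E_i^s]
\le\E[Z_i^s(T);\tau_i^s\le T]+\E[Z_i^s(s+T_1);\mathcal E_i^s,\ \tau_i^s>s+T_1].
\]
The last integrand vanishes unless explorer $i$ is not serviced in $(s,s+T_1]$. At most $T/T_1$ intervals between services contain such an $s$. By \eqref{eq:barrier}, each of them contributes at most $\bar Z\int_0^\alpha(2T_1/a)^\beta da$ to the integral over $s$. The last term therefore has time average $O(T_1^{\beta-1})$. Together with \eqref{eq:stopped} and Lemma~\ref{lem:reg}, this gives
\[
\frac1{Q_1T}\sum_{i\in I}\int_0^T\PP(a_i(s)\le\alpha)\,ds\le1-\eta+O(T_1^{\beta-1})+\frac{T_1+O(1)}T .
\]
Since $\beta<1$, it suffices to choose $T_1$ large and then $T$ large.
\end{proof}

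\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Apply Lemma~\ref{lem:loss} with some $\alpha=\alpha_1$. On $\Y_{t_0}$, the ages of the explorers in $I$ stay below $\alpha_2\triangleq\alpha_0+\alpha_1+T$ throughout the window. Integrating over $t_0\in[0,T']$ gives
\[
\frac\eta2\int_0^{T'}\PP(\Y_t)\,dt\le\frac1{Q_1}\sum_{i\in I}\int_0^{T'}\PP\big(\alpha_1<a_i(s)\le\alpha_2\big)\,ds+T .
\]
Repeat the argument with $\alpha=\alpha_2$, and so on, $j$ times in all. The ranges of ages are disjoint. Adding the inequalities, dividing by $T'$ and letting $T'\to\infty$ yields $j\eta\,\avP(\Y_t)\le2$. As $j$ is arbitrary, $\avP(\Y_t)=0$.

If $a_i(t)>\alpha_0$, then $y_i(t)$ equals a $\G_{t-\alpha_0}$-measurable vector plus $W_i(t)-W_i(t-\alpha_0)$. Hence
$\PP(a_i(t)>\alpha_0,\ \norm{y_i(t)}\le r)\le r^2/(2\alpha_0)$.
With \eqref{eq:energy}, we obtain
\[
\avP\big(\norm{y_i(t)}\le r\text{ for all }i\in I\big)\le\avP(\Y_t)+Q_1\Big(\frac{r^2}{2\alpha_0}+\frac{c_1}{\alpha_0^2}\Big).
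\]
Letting $\alpha_0\to\infty$ shows that the left side is zero. A union bound over the finitely many sets $I$ completes the proof.
\end{proof}

\section{Controller Synthesis with Intermittent Communication}\label{sec:synthesis}

In this section we construct a strategy for the relay agent. It works in \textit{phases}, each with a length scale $L$. During a phase, an expanding search pattern finds the lost explorers, and an inverse-square pattern retains those already found. The scale shrinks if every explorer has been serviced recently, and it grows otherwise.

Fix $p\ge1$ and $\eps\in(0,1)$. Put $k=p+2$ and $m=\lceil4(k+3)/\eps\rceil$. Choose $\theta\in(0,1)$ so that a standard planar Brownian motion $W$ satisfies
\begin{equation}\label{eq:theta}
\E\big(1+4\theta\sup\nolimits_{s\le1}\norm{W(s)}^2\big)^m\le2 .
\end{equation}
Let $\Gamma_0\ge(4m/\theta)^2$ be a large constant that depends only on $m$, and define
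\[
\Gamma\triangleq\Gamma_0Q^{4/m},\qquad r_1^2\triangleq\Gamma^{-1},\qquad r_0^2\triangleq\Gamma^{-k-4}/Q .
\]
For $t\in[0,\Gamma]$ and $z\in\mathbb{R}^2$, the search pattern is
\begin{equation}\label{eq:U}
U(t,z)\triangleq\Big(\frac{3m^2}{1+t+\norm z^2}-\frac m{2(1+t)}\Big)_+ +U_0(z).
\end{equation}
Here $U_0\ge0$ is continuous with compact support, equals $8/\norm z^2$ for $r_0\le\norm z\le r_1$, and has integral at most $8\pi\ln(r_1^2/r_0^2)+1$. The first term in \eqref{eq:U} has compact support and integral at most $3\pi m^2\ln(6m)$. Since $r_1^2/r_0^2=Q\Gamma^{k+3}$, there is a constant $c_3=c_3(p,\eps)$ such that
\begin{equation}\label{eq:budget}
\int U(t,z)\,dz\le8\pi(1+\eps)\ln Q+c_3 .
\end{equation}
We assume that the right side of \eqref{eq:budget} is at most $\kappa_v$. The strategy is given in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Controller of the relay agent.}\label{alg}
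\begin{algorithmic}[1]
\State $L\gets L_0$
\Loop \Comment{one phase, of duration $\Gamma L^2$}
\State $\Delta\gets\Gamma/\lceil\Gamma\sqrt L\,\rceil$
\For{$t=0,\Delta,\dots,\Gamma-\Delta$} \Comment{one slot, of duration $\Delta L^2\sim L^{3/2}$}
\State Draw $\chi$ with density $U(t,\cdot)/\kappa_v$, placing any remaining probability at $\chi=0$
\State During the first $L^{5/4}$ time units, move to $L\chi+(L^{7/8},0)$ \label{line:move}
\State For the rest of the slot, circle around $L\chi$ at speed $v$
\EndFor
\If{$a_i\le\theta L^2$ for all $i$} $L\gets\max\{L/2,L_0\}$ \Comment{success}
\Else{} $L\gets\sqrt\Gamma\,L$ \Comment{failure}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The constant $L_0$ is chosen last and is large. In the rest of the analysis of the algorithm, $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$ with all other parameters fixed. The relay agent ends each slot within $O(L)$ of the origin, and $L$ decreases by at most a factor of two between phases. Line~\ref{line:move} is therefore feasible at speed $v$.

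We first show that the circling motion produces the service rate $U$.

\begin{lemma}\label{lem:slot}
Suppose that $e_i=Lz$ and $\norm{\hat x_i}\le L^3$ at the start of slot $t$. Given all events before the slot, explorer $i$ is serviced during the slot with probability at least $(U(t,z)-o(1))\Delta$, uniformly in $t$ and $z$.
\end{lemma}

\begin{proof}
Let $\tilde y$ be the path that the explorer would follow during the slot if it were not serviced. While the relay agent circles, $\tilde y$ differs by $o(1)$ from the sum of $q_i+Lz$ and the Brownian increment since the start of the slot, because $A_c$ is Hurwitz. Let $N$ count the channel times during circling at which $\norm{\tilde y-y_0}\le R$. If $N\ge1$, the explorer is serviced in the slot.

During circling, $\norm{y_0-L\chi}=o(L)$, and $\norm{\tilde y-Lz}=o(L)$ with probability $1-o(1)$. The point $\chi$ is independent of $\tilde y$, and $U$ is uniformly continuous. Hence
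\[
\E N\ge\mu\,\Delta L^2\,\frac{\pi R^2}{\kappa_vL^2}\big(U(t,z)-o(1)\big)=\Big(1+\frac{2R\mu}v\Big)\big(U(t,z)-o(1)\big)\Delta .
\]
The strong Markov property at the first counted time gives $\E N\le\PP(N\ge1)(1+\mu\Theta)$. Here $\Theta$ is the supremum of the expected further time that $\tilde y$ spends in range during the slot, starting in range. It suffices to show that $\Theta\le2R/v+o(1)$.

Fix $w_0\ge1$. Over time lags $w\le w_0$, the circle is within $o(1)$ of its tangent line. Along that line, the relative position is a one-dimensional Brownian motion with drift $-v$, up to $o(1)$. Its expected occupation density is at most $1/v$. These lags contribute at most $2R/v+o(1)$.

Let $\ell=2\pi L^{7/8}/v$ be the duration of a lap. At lag $w$, the relay agent is displaced by at least $(2v/\pi)\operatorname{dist}(w,\ell\mathbb Z)$. For $w\ge1$, the probability of being in range is thus at most
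\[
c\,w^{-1}\exp\big(-\operatorname{dist}(w,\ell\mathbb Z)^2/(cw)\big),
\]
with $c$ independent of $L$ and $w_0$. The integral over $[w_0,\ell/2]$ tends to zero as $w_0\to\infty$, uniformly in $L$. The lags within $\ell/2$ of $j\ell$ contribute $O((j\ell)^{-1/2})$. Summing over $1\le j\le\Delta L^2/\ell+1$ gives $O(L^{3/4}/\ell)=o(1)$. Letting $L\to\infty$ and then $w_0\to\infty$ proves the claim.
\end{proof}

At the start of a phase, define the Lyapunov function $\mathcal V\triangleq L^kS$, where
\[
S\triangleq\sum_{i=1}^Q\Big(1+\frac{\norm{e_i}^2}{L^2}\Big)^m+\sum_{i=1}^Q\Big(\frac{\norm{\hat x_i}}{L^2}\Big)^{2m}\ \ge\ Q .
\]

\begin{lemma}\label{lem:phase}
If $L_0$ is large enough, then, given all events before a phase, the phase fails with probability at most $11\,\Gamma^{-k-1}S/Q$.
\end{lemma}

\begin{proof}
We have $\Gamma^{m/2}\ge Q\Gamma^{k+1}$ and $S\ge Q$. It therefore suffices to prove
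\begin{equation}\label{eq:fail}
\PP(\text{failure})\le9\,\Gamma^{-k-1}+2\,\Gamma^{-m/2}S .
\end{equation}
This is trivial unless $S\le\Gamma^{m/2}$, in which case $\norm{e_i}=O(L)$ and $\norm{\hat x_i}=O(L^2)$ initially.

Fix $i$, and let $z_t$ be the value of $e_i/L$ at the slot boundary $t$. By \eqref{eq:obs}, $\norm{\hat x_i}\le L^3$ throughout the phase with probability $1-o(1)$. Also, $\max_t\norm{z_t}$ is bounded in probability, uniformly in $L$. At an arbitrarily small cost in probability, we may thus stop the process when $\norm{\hat x_i}>L^3$ or when $z_t$ leaves a large fixed ball.

Let $\omega$ be the oscillation of $W_i/L$ during a slot. Then $\PP(\omega>\Delta^{1/3})=o(\Delta)$ and $\E\omega^4=O(\Delta^2)$. For a smooth $f\ge0$ that is polynomial in $z$, Taylor expansion and Lemma~\ref{lem:slot} give
\begin{equation}\label{eq:step}
\E\big[f(t+\Delta,z_{t+\Delta});\text{ no service in the slot}\big]\le f+\Delta\big(\partial_tf+\tfrac12\nabla^2f-Uf+o(1)\big).
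\end{equation}
The expectation is conditional on the past, and the right side is evaluated at $(t,z_t)$. If $a_i>\theta L^2$ at the end of the phase, one of the following three events occurs.

\textit{(i) The explorer is not serviced during the phase.} Take $f=(1+t)^{-m/2}(1+t+\norm z^2)^m$. Then
\[
\frac{\partial_tf+\frac12\nabla^2f}{f}\le\frac{3m^2}{1+t+\norm z^2}-\frac m{2(1+t)}\le U,
\]
and $f(\Gamma,\cdot)\ge\Gamma^{m/2}$. Summing \eqref{eq:step} over the slots bounds the probability by $\Gamma^{-m/2}(1+\norm{z_0}^2)^m+o(1)$.

\textit{(ii) After its first service in the phase, the explorer has $\norm{z_t}>r_1$ at some slot boundary.} Take $f=\norm z^4$. For $\norm z\le r_1$,
\[
\tfrac12\nabla^2f-Uf=8\norm z^2-U\norm z^4\le8r_0^2 .
\]
A slot that contains a service ends with $\norm z\le\omega$. Thus $\norm z^4$ has expectation $o(1)$ at the end of the first such slot. Until $\norm z$ exceeds $r_1$, this expectation grows by at most $(8r_0^2+o(1))\Delta$ per slot. Optional stopping bounds the probability by $8r_0^2\Gamma/r_1^4+o(1)=8\Gamma^{-k-1}/Q+o(1)$.

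\textit{(iii) During the last $\theta L^2$ time units there is no service, and $\norm{z_t}\le r_1$ at all slot boundaries.} Then $m$ fixed disjoint increments of $W_i/L$, each with variance at least $\theta/(2m)$ per coordinate, have norm at most $2r_1$. The probability is at most $(4mr_1^2/\theta)^m\le\Gamma^{-m/2}$.

Summing over $i$ and taking $L_0$ large proves \eqref{eq:fail}.
\end{proof}

\begin{theorem}\label{thm:ach}
For every $p\ge1$ and $\eps\in(0,1)$ there is $c=c(p,\eps)>0$ with the following property. For all $\mu,v>0$, if
\[
Q\le c\exp\big((1-\eps)\kappa_v/(8\pi\sigma^2)\big),
\]
then Algorithm~\ref{alg} with a sufficiently large $L_0$ is a $p$-stabilizing strategy of speed $v$.
\end{theorem}

\begin{proof}
For small $c$, the hypothesis makes the right side of \eqref{eq:budget} at most $\kappa_v$. Condition on all events before a phase, and let primes denote values at the start of the next phase. Let $W_i^*$ be the largest displacement of $W_i$ during the phase. We split $\E\mathcal V'$ into three parts.

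First consider the terms in $e_i'$ on success. Then $L'\ge L/2$, and $e_i'$ is an increment of $W_i$ over a final interval of length at most $\theta L^2$. By \eqref{eq:theta} and $k\ge3$, these terms contribute at most
\[
2Q\big((L/2)^k+L_0^k\big)\le\mathcal V/4+2QL_0^k .
\]

Next consider the same terms on failure. Then $L'=\sqrt\Gamma L$ and $\norm{e_i'}\le\norm{e_i}+W_i^*$, and $W_i^*/(\sqrt\Gamma L)$ has a fixed law with all moments finite. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:phase}, there is a constant $c_m$, depending only on $m$, such that these terms contribute at most
\[
c_m\Gamma^{k/2}L^k\big(Q\sqrt{\PP(\text{failure})}+\Gamma^{-m}S\big)\le5c_m\Gamma^{-1/2}\mathcal V .
\]
This is at most $\mathcal V/8$ once $\Gamma_0\ge(40c_m)^2$.

Finally, \eqref{eq:obs} gives $\norm{\hat x_i'}\le c_0\big(e^{-\Gamma L^2/c_0}\norm{\hat x_i}+\norm{e_i}+W_i^*\big)$. Since $S'$ divides $\hat x_i'$ by $(L')^2$, the terms in $\hat x_i'$ contribute $o(1)\mathcal V$.

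For large $L_0$ we conclude that $\E\mathcal V'\le\mathcal V/2+2QL_0^k$. The expectation of $\mathcal V$ is therefore bounded over all phases. The conditional expectation of $\int\norm{e_i}^p\,dt$ over a phase is $O\big(L^2(\norm{e_i}^p+L^p)\big)=O(\mathcal V)$. Each phase lasts at least one time unit, so the first $\lceil T\rceil$ phases cover $[0,T]$. Thus the time average of $\E\norm{e_i}^p$ is bounded. Since
\[
dx_i=A_cx_i\,dt-A_cDe_i\,dt+D\,dW_i
\]
and $A_c$ is Hurwitz, Young's convolution inequality gives the same conclusion for $x_i$.
\end{proof}

We now combine the two bounds.

\begin{theorem}\label{thm:cap}
Fix $p\ge1$, an explorer model satisfying \eqref{eq:drift}, and $R,R_f,R_g$. If $\mu\to\infty$ and $v/(\mu R)$ stays bounded away from zero, then
\[
\frac{1-o(1)}{1+2R\mu/v}\cdot\frac{\mu R^2}{8\sigma^2}\ \le\ \ln Q_p^*(\mu,v)\ \le\ (1+o(1))\frac{\mu R^2}{8\sigma^2}.
\]
In particular, if also $v/(\mu R)\to\infty$, then
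\[
Q_p^*(\mu,v)=\exp\Big((1+o(1))\frac{\mu R^2}{8\sigma^2}\Big).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:ach}, since $\eps$ is arbitrary. Under a $p$-stabilizing strategy, Markov's inequality gives an $r$ with $\avP(\norm{y_i(t)}\le r\text{ for all }i)>0$. Theorem~\ref{thm:converse} then forces $Q<Q_1$ for every $\eps>0$, which is the upper bound.
\end{proof}

\begin{remark}
For a fast relay agent, the channel rate needed for $Q$ explorers is $(8+o(1))\sigma^2R^{-2}\ln Q$. This leading term does not depend on $p$, on the explorers' gain or on the size of the goal region. Taking $v=\mu R$ shows that a speed of order $\sigma^2R^{-1}\ln Q$ suffices, at the price of a factor of three in the rate. As with data-rate theorems, the guarantee is that the moments are finite. We do not claim that they are small.
\end{remark}

\section{Consequences for MTL Specifications}

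The practical constraints in \cite{Xu2021} include the specification $\Box(y_0\in\mathcal D)$, ``always stay in the bounded region $\mathcal D$'', and the specification $\Box\Diamond_{[0,T_c]}(y_0\in\mathcal S)$, ``visit the bounded set $\mathcal S$ of charging stations at least once every $T_c$ time units''. Either one confines a relay agent of finite speed to a bounded set. Under Brownian drift, this is incompatible with stability on an infinite horizon.

\begin{theorem}\label{thm:mtl}
Suppose that either (a) the relay agent always stays in a fixed bounded set, or (b) its path is a function of the random seed alone. Then $\avP(\norm{y_i(t)}\le r)=0$ for every $\mu$, every explorer $i$ and every $r<\infty$.
\end{theorem}

\begin{proof}
In case (a), $V_t\le\mu\1\{\norm y\le R'\}$ for some fixed $R'$. In the proof of Lemma~\ref{lem:hazard}, treat this whole disc as the goal region. Then \eqref{eq:hazard} holds with $H_i^s\equiv0$. No martingale in Lemma~\ref{lem:loss} is stopped, so \eqref{eq:stopped} holds without \eqref{eq:Q1}. The rest of the proof of Theorem~\ref{thm:converse} applies with $I=\{i\}$.

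In case (b), let the same path serve $N$ copies of explorer $i$, with independent noises and channels. The copies have the same law, so Theorem~\ref{thm:converse} gives $N\,\avP(\norm{y_i(t)}\le r)\le Q_1$. Let $N\to\infty$.
\end{proof}

\begin{remark}
The restriction to planar diffusive drift also matters. Suppose instead that the drift is Brownian in three dimensions, or that white noise drives the acceleration of a planar double integrator. At time $u\ge1$ after a service, the uncorrected position error then has density $O(u^{-3/2})$, which is integrable in $u$. The path that the relay agent would follow in the absence of a further service is independent of the explorer's new noise. By Jensen's inequality, the probability that there is no further service is bounded below by a positive constant. Each explorer is therefore serviced only finitely often, almost surely.
\end{remark}

\section{Conclusion}
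For planar explorers with Brownian dead-reckoning errors and a Poisson channel, we showed that the capacity of a fast relay agent is $\exp\big((1+o(1))\mu R^2/(8\sigma^2)\big)$. An explicit controller attains the exponent, and a strong converse holds for all adaptive strategies. Three questions remain open: the exact exponent when $v=O(\mu R)$, which includes a channel that is always on; the smallest achievable error below capacity; and how long a relay agent that must recharge can retain a given number of explorers.

\end{document}
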